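\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\boldeta}{\boldsymbol\eta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\qed}{\hfill$\square$}

\allowdisplaybreaks

\begin{document}

\title{\bf The Cost of Data Partitioning in Linear Functional Regression: A Sharp Bound under Completely Monotone Covariances}
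\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smooth constrained meta estimator of Manschot and Hector fits a polynomial in each time block and combines the fits by the generalized method of moments. It is optimal for its own moment conditions. We ask how much information those conditions discard. We consider linear models with time-invariant covariates and $C^1$ cubic spline coefficients on equal blocks, as the number of subjects grows. For continuous records on a cyclic time domain, ordinary least squares within blocks retains more than $99.46\%$ of the efficiency of full-data generalized least squares. This holds for every linear functional, every number of blocks and every completely monotone error covariance, with or without measurement error. We find the exact worst-case constant in terms of a Pad\'e approximant of $z\coth z$. The same constant is sharp for local functionals in the limit of an expanding observation window. With $60$ epoch averages per block, the efficiency exceeds $99.1\%$. For continuous cyclic records with first-order autoregressive errors, working independence loses nothing, whereas the true within-block covariance can lose more than $1.9\%$.
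\end{abstract}

\noindent%
{\it Keywords:} Bernstein function, Divide and conquer, Generalized least squares, Pad\'e approximation, Working independence.

\section{Introduction}
\label{s:intro}

A week of minute-level accelerometry contains $10080$ dependent outcomes per participant. To regress such records on covariates, \citet{mh2022} cut time into blocks, fit a cubic polynomial in each block, and recombine the fits under continuity constraints using the generalized method of moments \citep[GMM,][]{hansen1982}. They call the result the smooth constrained meta (SCM) estimator. Their analysis of the National Health and Nutrition Examination Survey (NHANES) uses $168$ one-hour blocks and a continuously differentiable coefficient function. In a linear model, this amounts to replacing each hour of a participant's record by four numbers.

The SCM estimator, like the earlier estimators of \citet{hs2020,hs2021}, has the smallest asymptotic variance among estimators built from the same moment conditions. That property does not say how good the moment conditions are. \citet{mh2022} compare with non-distributed estimators by simulation, under exchangeable and first-order autoregressive (AR(1)) errors. This leaves a basic question: when the covariance is unknown, how much information can the partition destroy?

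Classical theory addresses ordinary least squares (OLS) on an undivided record. \citet{kruskal1968} characterizes when OLS equals generalized least squares (GLS). The general lower bounds of \citet{bw1975} and \citet{knott1975} depend on ratios of extreme eigenvalues of the covariance matrix, and degenerate as these ratios grow. Sharper results concern a constant mean or a fixed number of regressors \citep{hajek1956,gr1957,adenstedt1974,st1988}; see \citet{ginovyan2026} for a recent survey. Here the number of regression parameters is proportional to the length of the record.

The closest results for partitioned data that we know of are those of \citet{acosta2021} and \citet{mukerjee2021}. They compare block likelihood with full likelihood for a constant mean under specified correlation models. For contiguous blocks and AR(1) errors, \citet{mukerjee2021} gives an exact formula and reports worst-case efficiencies near $0.88$ on a numerical grid. Block likelihood adds the block scores without weighting them by their joint covariance. We know of no earlier sharp bound for the optimally weighted combination over a nonparametric class of covariances.

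We study linear models with time-invariant covariates, equal blocks and $C^1$ cubic splines. The errors may be any mixture of AR(1) processes, plus measurement error and a random intercept. Define
\begin{equation}\label{eq:delta}
\delta(z)=\frac{z\coth z-\dfrac{15z^4+420z^2+945}{z^4+105z^2+945}}{z\coth z-1-\dfrac{z^2}{3}+\dfrac{z^4}{45}},
\qquad \delta_*=\max_{z>0}\delta(z).
\end{equation}
Thus $\delta(z)$ is the ratio of a Pad\'e error to a Taylor error for $z\coth z$. We prove that $0.005347<\delta_*<0.0054$; numerically, $\delta_*\approx0.00535$. We make three contributions.
(i) With working independence in the blocks and continuous records, the worst-case efficiency relative to full-data GLS is exactly $1-\delta_*$. This holds on a cyclic domain with any number of blocks, and for local functionals in the increasing-domain limit.
(ii) With $m$ epoch averages per block, the bound deteriorates by an explicit term of order $m^{-2}$, uniformly in the covariance.
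(iii) For continuous cyclic records, the guarantee fails if working independence is replaced by the \emph{true} within-block covariance. It also fails without the derivative constraints, with arbitrary block lengths, or with arbitrary stationary errors.

Section \ref{s:setup} gives the model and a running example. Section \ref{s:est} describes the estimator and the benchmark. Section \ref{s:theory} states the efficiency bounds. Section \ref{s:impl} examines the choices that a user must make, and Section \ref{s:nhanes} evaluates the bound for the NHANES design. Section \ref{s:disc} discusses limitations. All proofs are in the appendices.

\section{Problem Setup}
\label{s:setup}

Take the block length as the unit of time, so that partition edges are integers. The time domain is either the circle $\R/J\Z$ with $J\ge1$ blocks, or a window $[-n,n]$ of the line with $J=2n$ blocks. Within a block, $\xi\in[-1,1]$ denotes twice the signed distance from the midpoint. Let $\cV$ be the space of functions that are polynomials of degree at most three on each block, and let $\cS=\cV\cap C^1$.

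Subjects $i=1,\dots,N$ are independent and identically distributed, with
\begin{equation}\label{eq:model}
Y_i(t)=\bX_i^\top\bbeta(t)+\bZ_i^\top\boldeta+e_i(t),\qquad \bbeta=(\beta_1,\dots,\beta_q)^\top\in\cS^q,\quad q\ge1 .
\end{equation}
The vector $(\bX_i,\bZ_i)$ has finite fourth moments and a nonsingular second moment matrix, and $\bZ_i$ may be absent. Given the covariates, $e_i$ has mean zero and a covariance that does not depend on them.

Write $\widehat\phi(\omega)=\int\phi(t)e^{-\mathrm{i}\omega t}dt$. Let $d\Omega$ be $d\omega/2\pi$ on the line, and mass $1/J$ at each point of $2\pi\Z/J$ on the circle. The covariance is specified by
\begin{equation}\label{eq:cov}
\begin{split}
\Var(\phi):=\Var\Bigl(\int\phi\,e_i\Bigr)&=\int_{\omega\ne0}|\widehat\phi|^2s\,d\Omega+b\Bigl(\int\phi\Bigr)^2,\\
s(\omega)&=\sigma^2+\int_{(0,\infty)}\frac{2\kappa}{\kappa^2+\omega^2}\,F(d\kappa).
\end{split}
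\end{equation}
Here $\sigma^2\ge0$, $F$ is a finite positive measure, $s\not\equiv0$ and $b\ge0$, with $b>0$ on the circle. Call this class of covariances $\cC$. On the line it consists of white measurement error plus the covariance function $b+\int e^{-\kappa|t|}F(d\kappa)$. By Bernstein's theorem these are all the bounded completely monotone functions of $|t|$. Examples are the exchangeable and AR(1) covariances, $\exp(-|t|^\alpha)$ for $0<\alpha\le1$, and the long-memory covariances $(1+|t|)^{-\alpha}$. On either domain, we say AR(1) when $\sigma^2=0$ and $F$ is a point mass.

Each block is divided into $m\ge4$ equal epochs, and we observe the average of $Y_i$ over each epoch. Let $\Pi$ replace a function by its epoch averages. We allow $m=\infty$, meaning that the record is continuous and $\Pi$ is the identity. The norm $\|\cdot\|$ is that of $L^2$.

\textit{Ripple Example}: Let $f_0=\xi-\xi^3$ on every block. Its value and slope agree at $\xi=\pm1$, so $f_0\in\cS$. Its second derivative jumps at every edge. It will turn out to be a least favorable direction.

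\section{Distributed and Combined Estimation}
\label{s:est}

\subsection{Block Fits and Their Combination}

With the identity link and working independence, the distributed step of \citet{mh2022} is OLS within each block. Epoch averages of a cubic form a cubic in the epoch index, so this is the usual cubic fit. The stacked moment conditions are
\begin{equation}\label{eq:moments}
\E\Bigl(\bX_i\int\phi\,e_i\Bigr)=0\quad(\phi\in\Pi\cV),\qquad
\E\Bigl(\bZ_i\int_j^{j+1}e_i\Bigr)=0\quad\text{for each block}.
\end{equation}
The combination step is efficient GMM under the constraint $\bbeta\in\cS^q$. We take the smoothing parameter to be zero or $o(N^{-1/2})$, as in their asymptotic theory.

Let $\psi$ be a linear functional of $(\bbeta,\boldeta)$, such as $\beta_1(t_0)$. Call an instrument $\phi(t;\bX,\bZ)$ unbiased for $\psi$ if $\E\int\phi\,(\bX^\top\bbeta+\bZ^\top\boldeta)=\psi(\bbeta,\boldeta)$ for all parameter values. By \citet{hansen1982}, the asymptotic variance $\AV_\blk(\psi)$ of $\sqrt N(\widehat\psi-\psi)$ is the minimum of $\E\,\Var\{\phi(\cdot\,;\bX,\bZ)\}$ over unbiased instruments in the span of those in \eqref{eq:moments}.

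\subsection{The Full-Data Benchmark}

Let $\AV_\full(\psi)$ be the infimum of the same quantity over all square-integrable unbiased instruments. This is the asymptotic variance of GLS with the \emph{continuous} record and the \emph{true} covariance. For Gaussian errors it is the Cram\'er--Rao bound. GLS based on epoch averages can do no better, so a lower bound on the efficiency $\AV_\full/\AV_\blk$ also holds for that comparison.

The covariates can be removed from the problem. For a linear functional $\ell$ on $\cS$, put
\begin{equation}\label{eq:v}
v_\blk(\ell)=\min\Bigl\{\Var(\phi):\phi\in\Pi\cV,\ \int\phi f=\ell(f)\text{ for all }f\in\cS\Bigr\},
\end{equation}
and let $v_\full(\ell)$ be the corresponding infimum over $\phi\in L^2$. Let $v^0_\blk$ and $v^0_\full$ be the infima of $\Var(\phi)$ subject to $\int\phi=1$, over blockwise constant $\phi$ and over $\phi\in L^2$ respectively. On the line, $\phi$ vanishes outside the window.

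\begin{lemma}[Removal of covariates]\label{l:cov}
There are linear functionals $\ell_1,\dots,\ell_q$ and a constant $a\ge0$, determined by $\psi$ and the covariate moments, such that
\[
\AV_\blk(\psi)=\sum_{u=1}^qv_\blk(\ell_u)+a\,v^0_\blk,\qquad
\AV_\full(\psi)=\sum_{u=1}^qv_\full(\ell_u)+a\,v^0_\full .
\]
Every $\ell_1$ occurs for some $\psi$ with $\ell_2=\dots=\ell_q=0$ and $a=0$.
\end{lemma}

\section{Asymptotic Theory}
\label{s:theory}

\subsection{Theory for Fixed $J$}

Set $\delta_m=\delta_*+9.5\,m^{-2}+520\,m^{-4}$, so that $\delta_\infty=\delta_*$.

\begin{theorem}[Efficiency on a cyclic domain]\label{t:circle}
Consider model \eqref{eq:model} on the circle with $J\ge1$ equal blocks and $4\le m\le\infty$. For every covariance in $\cC$ and every linear functional $\psi$,
\[
(1-\delta_m)\,\AV_\blk(\psi)\le\AV_\full(\psi)\le\AV_\blk(\psi).
\]
If $m=\infty$, then for each $J$ the infimum of $\AV_\full/\AV_\blk$ over $\cC$ and $\psi\neq0$ equals $1-\delta_*$. The infimum is unchanged when $\cC$ is restricted to AR(1) errors plus measurement error.
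\end{theorem}

Since $\psi$ is arbitrary, the theorem orders the two asymptotic covariance matrices. For a continuous record, no asymptotic standard error is inflated by more than $0.28\%$.

\subsection{Theory for Diverging $J$}

On the line, call $\psi$ local if it depends on $\bbeta$ only through its restriction to a fixed bounded interval. We let $N\to\infty$ first and then enlarge the window.

\begin{theorem}[Efficiency on an increasing domain]\label{t:line}
Consider model \eqref{eq:model} on $[-n,n]$ with equal blocks and $4\le m\le\infty$. For every covariance in $\cC$ and every local $\psi$, both asymptotic variances decrease with $n$, and
\[
\lim_{n\to\infty}\AV_\full(\psi)\ge(1-\delta_m)\lim_{n\to\infty}\AV_\blk(\psi).
\]
If $m=\infty$, the constant $1-\delta_*$ cannot be increased.
\end{theorem}

\subsection{The Least Favorable Covariance}

Variance is linear in $s$, but the quantity suited to mixing is information, which is linear in $1/s$. The reciprocal of a Stieltjes function is a complete Bernstein function \citep{ssv2012}. Hence every $1/s$ in our class is a positive mixture of the functions $\omega^2/(1+\eps\omega^2)$ and their limiting forms. Each of these is the reciprocal spectrum of Brownian motion plus white noise. Theorems \ref{t:circle} and \ref{t:line} thereby reduce to an inequality with the single parameter $\eps$.

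On the circle or the whole line, let $\|w\|_\eps^2=\|w\|^2+\eps\|w'\|^2$ on the Sobolev space $H^1$, and define
\begin{equation}\label{eq:EI}
\begin{split}
E_\eps(p)&=\sup_{w\in H^1}\Bigl(2\int pw-\|w\|_\eps^2\Bigr)=\int\frac{|\widehat p|^2}{1+\eps\omega^2}\,d\Omega,\\
I_{\eps,m}(p)&=\sup_{W\in H^1,\ W'\in\Pi\cV}\Bigl(2\int pW-\|W\|_\eps^2\Bigr).
\end{split}
\end{equation}
For $p=f'$, these are the information about the direction $f$ in the full record and in the block fits when $s=\eps+\omega^{-2}$. We also use $E_\eps(p)$ for distributions $p\in H^{-1}$.

\begin{theorem}[Sharp approximation inequality]\label{t:key}
On the circle or the line, let $p\in L^2$ be continuous and of degree at most two on each block. Then $I_{\eps,m}(p)\ge(1-\delta_m)E_\eps(p)$ for all $\eps>0$ and $4\le m\le\infty$. On the circle, $I_{\eps,\infty}(f_0')=\{1-\delta(z)\}E_\eps(f_0')$ with $z=1/(2\sqrt\eps)$.
\end{theorem}

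In the language of numerical analysis, continuous quartic finite elements capture at least the fraction $1-\delta_*$ of the energy of the solution of $w-\eps w''=p$. The proof reduces this to an inequality on one block, a strategy familiar from strengthened Cauchy--Schwarz inequalities \citep{ev1991}. Localization uniformly in $\eps$ is studied by \citet{tvv2015}, and Pad\'e approximants arise in the finite element dispersion analysis of \citet{ainsworth2004}. To reach the sharp constant, we use the continuity of $p$ to transfer error between the even and odd parts of a block.

\textit{Ripple Example continued}: The fraction of information about $f_0$ that is lost is about $0.28\%$ at $z=4$, $0.53\%$ at $z=8$ and $0.21\%$ at $z=20$. It tends to zero both for pure white noise and for pure Brownian motion.

\section{Implementation}
\label{s:impl}

In this section the domain is the circle, $m=\infty$, $\bX_i\equiv1$ and $\bZ_i$ is absent.

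\subsection{Working Correlation Selection}

\citet{mh2022} suggest choosing the working correlation from knowledge of the data, and use AR(1) for NHANES. The ideal version of that advice is to run GLS in each block with the true within-block covariance, and then to combine the fits by efficient GMM as before.

\begin{theorem}[Independence versus the true covariance]\label{t:working}
(a) Under AR(1) errors, working independence gives efficiency one for every functional. The blocks need not be equal.

(b) Let $J\ge2$, $s(\omega)=(1+\omega^2/900)^{-1}$ and $b=1/J$, which is an AR(1) covariance. With equal blocks and the true within-block covariance, the efficiency for the time average of $\beta_1$ is less than $0.981$.
\end{theorem}

The worst-case loss over $\cC$ is therefore more than three times larger with the true within-block covariance than with independence. Block GLS puts point masses at the ends of each block, to compensate for the missing neighbors. The full-data score has no such masses, and the combination step cannot remove them. \citet{lc2000} found that working independence is also preferable for kernel estimating equations, by a different mechanism that involves a shrinking bandwidth.

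\subsection{Constraints, Partition and Covariance Class}

\begin{theorem}[Role of the assumptions]\label{t:need}
Use working independence, and change one assumption of Theorem \ref{t:circle} at a time.

(a) If $\cS$ is replaced by the continuous piecewise cubics, the infimum of the efficiency is at most $7/10$.

(b) If arbitrary block lengths are allowed, the infimum is zero, already with four blocks.

(c) If $s$ may be any positive bounded even function, the infimum is zero.
\end{theorem}

The derivative constraints thus do more than smooth the fitted curve. They are needed for the block fits to be nearly sufficient.

\section{Application to the NHANES Design}
\label{s:nhanes}

Activity counts are totals over one-minute epochs, so hourly blocks give $m=60$ and $\delta_{60}<0.0081$. Suppose that the linear model \eqref{eq:model} holds with a covariance in $\cC$, and treat the week as a cycle. By Theorem \ref{t:circle}, the $672$ least squares coefficients of each participant then give more than $99.1\%$ of the efficiency available from all $10080$ outcomes with the covariance known. No within-block correlation needs to be modeled. This statement concerns the design. It does not cover the log-link analysis of \citet{mh2022}.

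\section{Discussion}
\label{s:disc}

Theorem \ref{t:circle} extends to some nonstationary errors. If $\bZ_i$ is absent, add to $e_i$ an uncorrelated random curve in $\cS$ with any covariance, such as a participant's own daily pattern. As in \citet{rao1967}, all unbiased weights in \eqref{eq:v} gain the same variance, so the efficiency can only increase.

Our results have four main limitations. They assume a correctly specified linear spline model with time-invariant covariates. They concern the information in the block fits, and do not include the finite-sample cost of estimating the GMM weight matrix. Theorem \ref{t:line} gives no bound near the ends of a finite window. Finally, we do not claim that $\delta_m$ is sharp for finite $m$. The reduction to a single parameter does not use the degree of the polynomials, and it would be of interest to find the sharp constants for other degrees and smoothness classes.

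\appendix

\section{Proof of Theorem \ref{t:key}}

Fix $\eps$ and put $x=z^2=1/(4\eps)$. Write $E=E_\eps(p)$ and $I=I_{\eps,\infty}(p)$. Sections \ref{a:block}--\ref{a:verify} treat $m=\infty$.

\subsection{A Blockwise Formula}\label{a:block}

On one block, the inner product of $\|\cdot\|_\eps$ is $\langle y,\phi\rangle=\frac12\int_{-1}^1(y\phi+y_\xi\phi_\xi/x)\,d\xi$. Even and odd functions are orthogonal. Let $G_e$ and $G_o$ be the maxima of $y(1)^2/\langle y,y\rangle$ over even and odd $y\in H^1$. Let $\tG_e$ and $\tG_o$ be the same maxima over polynomials of degree at most four. Then
\begin{equation}\label{eq:G}
G_e=z\coth z,\qquad G_o=z\tanh z,\qquad \tG_e=A_5/B_5,\qquad \tG_o=xB_4/A_4,
\end{equation}
where
\begin{align*}
A_5&=15x^2+420x+945,& B_5&=x^2+105x+945,\\
A_4&=x^2+45x+105,& B_4&=10x+105.
\end{align*}
Indeed, $\cosh z\xi$ and $\sinh z\xi$ represent multiples of evaluation at $1$, which gives $G_e$ and $G_o$. For polynomials, let $L_k$ be the Legendre polynomial of degree $k$ and put $y=\sum_{i\ge0}x^{-i}L_{k+1}^{(2i+1)}$. Then $y-y_{\xi\xi}/x=L_{k+1}'$. Integration by parts gives $\langle y,\phi\rangle=\phi(1)\{1+y_\xi(1)/x\}$ for $\phi$ of degree at most $k$ and of the parity of $k$. The maximum over such polynomials is therefore
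\begin{equation}\label{eq:leg}
y(1)/\{1+y_\xi(1)/x\}.
\end{equation}
The derivatives of $L_5$ at $1$ are $15,105,420,945,945$, and those of $L_4$ are $10,45,105,105$. This proves \eqref{eq:G}.

For a function $y$ defined at $\pm1$, put $y_e=\{y(1)+y(-1)\}/2$, $y_o=\{y(1)-y(-1)\}/2$ and $[y]=2y_o$. On each block write $p=a_0+a_1\xi+a_2(3\xi^2-1)/6$. Below, $\sum$ is a sum over blocks and $\mu$ is a square-summable sequence indexed by the edges. Since $p$ is continuous, $\sum[\mu p]=0$, that is,
\begin{equation}\label{eq:null}
\sum a_2\mu_o=-3\sum(a_0\mu_o+a_1\mu_e).
\end{equation}

We remove the continuity requirement in \eqref{eq:EI} with Lagrange multipliers. The map from a blockwise $H^1$ function, or a blockwise quartic, to its sequence of jumps is bounded and onto the square-summable sequences. Hence $E$ and $I$ each equal
\[
\min_\mu\sum\sup_W\Bigl\{\int_{-1}^1pW\,d\xi-\langle W,W\rangle-[\mu W]/x\Bigr\},
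\]
where $W$ ranges over $H^1(-1,1)$ for $E$ and over quartics for $I$. Put $\bar p=p+a_2/x$. Then $\int_{-1}^1pW\,d\xi=2\langle\bar p,W\rangle-[p_\xi W]/x$. With $W=\bar p+y$, the expression in braces becomes
\[
\langle\bar p,\bar p\rangle-\frac{[(p_\xi+\mu)\bar p]}{x}-\langle y,y\rangle-\frac2x\{(a_2+\mu_o)y_e+(a_1+\mu_e)y_o\}.
\]
The first two terms add up to
\[
a_0^2+\frac{a_1^2}3+\frac{a_2^2}{45}-\frac{a_1^2+a_2^2/3}{x}-\frac{a_2^2+2a_2\mu_o}{x^2}-\frac{[\mu p]}x .
\]
The supremum of the last two over $H^1$ is $\{G_e(a_2+\mu_o)^2+G_o(a_1+\mu_e)^2\}/x^2$. With $D=G_e-1-x/3+x^2/45$, we obtain
\begin{equation}\label{eq:formula}
\begin{split}
x^2E={}&\sum\bigl\{x^2a_0^2+(G_o-x+x^2/3)a_1^2+Da_2^2\bigr\}\\
&+\min_\mu\sum\bigl\{2(G_e-1)a_2\mu_o+2G_oa_1\mu_e+G_e\mu_o^2+G_o\mu_e^2\bigr\}.
\end{split}
\end{equation}
The same formula gives $x^2I$ when $G_e,G_o$ are replaced by $\tG_e,\tG_o$ everywhere, including in $D$.

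Put $\Delta_e=G_e-\tG_e$ and $\Delta_o=G_o-\tG_o$, so that $\delta(z)=\Delta_e/D$. For $p=f_0'$ on the circle, $a_0=a_1=0$ and $a_2$ is constant. Since $\sum\mu_o=0$, the minimizer is $\mu=0$ in both formulas. Thus $(E-I)/E=\delta(z)$, which is the second claim of the theorem.

\subsection{Reduction to Two Scalar Inequalities}

Insert \eqref{eq:null} in \eqref{eq:formula}, and then minimize over $\mu_e$ and $\mu_o$ freely in each block. This gives
\begin{equation}\label{eq:lower}
x^2E\ge\sum(Q_0a_0^2+Q_1a_1^2+Da_2^2),
\end{equation}
where
\[
Q_0=x^2-\frac{9(G_e-1)^2}{G_e},\qquad Q_1=\frac{x^2}3-x+6(G_e-1)-\frac{9(G_e-1)^2}{G_o}.
\]
Let $\bar u=3(G_e-1)/x\in(0,1)$ and $u=1-\bar u$. Using $G_eG_o=x$ and $G_e\ge1$,
\begin{equation}\label{eq:Q}
Q_1=x^2u\Bigl(\frac{1+\bar u+\bar u^2}3-\frac ux\Bigr),\qquad Q_0\ge x^2u(1+\bar u)\ge2Q_1 .
\end{equation}

To bound the loss, put
\[
\rho=\tG_o/G_o\in(0,1),\qquad c=\tG_e-1-\rho(G_e-1),\qquad d=\tG_o-\rho^2G_o=\rho(1-\rho)G_o .
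\]
We show in Section \ref{a:verify} that $c\ge0$. Since $G_o\le G_e$, it follows that
\[
\tG_e-\rho^2G_e-d\ge\tG_e-\rho G_e=c+1-\rho>0 .
\]
Let $\mu$ be the minimizer in the formula for $I$, and use $\rho\mu$ as a competitor in the formula for $E$. The terms in $a_1\mu_e$ cancel, leaving
\[
x^2(E-I)\le\sum\bigl\{\Delta_oa_1^2+\Delta_ea_2^2-2ca_2\mu_o-d(\mu_o^2+\mu_e^2)\bigr\}.
\]
For any $\tau\in[0,1]$, identity \eqref{eq:null} lets us replace $a_2\mu_o$ in this sum by $\{(1-\tau)a_2-3\tau a_0\}\mu_o-3\tau a_1\mu_e$. Maximize over $\mu_e,\mu_o$ in each block, and bound the square of a difference by twice the sum of squares. We get
\begin{equation}\label{eq:upper}
x^2(E-I)\le\sum\Bigl[\frac{18\tau^2c^2}{d}a_0^2+\Bigl(\Delta_o+\frac{9\tau^2c^2}d\Bigr)a_1^2+\Bigl\{\Delta_e+\frac{2(1-\tau)^2c^2}d\Bigr\}a_2^2\Bigr].
\end{equation}
By \eqref{eq:lower}--\eqref{eq:upper}, $E-I\le\delta_*E$ follows if for each $z$ there is a $\tau$ with
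\begin{equation}\label{eq:two}
\Delta_o+9\tau^2c^2/d\le\delta_*Q_1,\qquad \Delta_e+2(1-\tau)^2c^2/d\le\delta_*D .
\end{equation}
The first inequality also controls the coefficient of $a_0^2$, because $Q_0\ge2Q_1$.

\subsection{Verification of the Scalar Inequalities}\label{a:verify}

\paragraph{Step 1: rational expressions.}
Let $r_\nu=z\,\mathrm{I}_{\nu+1}(z)/\mathrm{I}_\nu(z)$, where $\mathrm{I}_\nu$ is the modified Bessel function, and put $r=r_{9/2}$. We have $r_{1/2}=G_e-1$ and $r_\nu=x/(2\nu+2+r_{\nu+1})$. Four steps of this recursion give
\[
G_e=(A_5+rA_4)/B,\qquad B=B_5+rB_4 .
\]
Direct multiplication gives $A_4B_5-A_5B_4=x^4$. With $h=G_e-1-rA_4/B_5$, it follows that
\[
\Delta_e=\frac{rx^4}{B_5B},\quad 1-\rho=\frac{x^4}{A_4B},\quad c=\frac{x^4h}{A_4B},\quad d=\frac{x^5B_4}{A_4^2B},\quad u=\frac{x(63+7r+x)}B .
\]
Also $D=x^2/45-xu/3$. Let a superscript $\circ$ denote multiplication by $B/x^3$. Then
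\begin{gather*}
\Delta_e^\circ=\frac{rx}{B_5},\qquad \Delta_o^\circ=\frac{xG_o}{A_4},\qquad (c^2/d)^\circ=\frac{h^2}{B_4},\qquad D^\circ=\frac{90+x+10r}{45},\\
Q_1^\circ=(63+7r+x)\Bigl(\frac{1+\bar u+\bar u^2}3-\frac ux\Bigr).
\end{gather*}

\paragraph{Step 2: bounds on $r$.}
\citet{amos1974} proves that $r_\nu\ge\{x+(\nu+1)^2\}^{1/2}-(\nu+1)$ for $\nu\ge0$ and $z>0$. Applying this with $\nu=9/2$, $11/2$ and $1/2$, and using the recursion,
\begin{equation}\label{eq:r}
\sqrt{x+30.25}-5.5\le r\le\frac{x}{4.5+\sqrt{x+42.25}}\le G_e-1 .
\end{equation}
Since $A_4\le B_5$, this shows that $h\ge0$ and hence $c\ge0$. With $y=\sqrt{x+42.25}$, the fraction in \eqref{eq:r} equals $y-4.5-22/(y+4.5)$, so it is concave in $x$. At $x=68$ it has value $68/15$ and slope $247/4725$. Therefore
\[
r\le\bar r:=0.98+0.0523x .
\]

\paragraph{Step 3: bounds on $\delta_*$.}
Step 1 gives $\delta(z)=45rx/\{B_5(90+x+10r)\}$. This tends to zero as $z\to0$ or $z\to\infty$, so the maximum in \eqref{eq:delta} exists. The expression increases with $r$, and
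\[
0.00012(90+x+10\bar r)B_5-\bar rx\ge11.3+0.45x-0.02114x^2+0.0001827x^3 .
\]
The cubic is positive at $0$ and exceeds $1$ at its only local minimum, which is near $x=64.4$. Hence $\delta_*<0.0054$. Replacing $8\coth8$ by $8$ in \eqref{eq:delta} decreases the ratio, so
\[
\delta_*\ge\delta(8)\ge\frac{4823}{11761}\cdot\frac{45}{3451}>0.005347 .
\]
Below we use $\delta_*\ge\delta_0:=0.005346=45\times0.0001188$.

\paragraph{Step 4: $\Delta_o^\circ\le0.075$ and $(c^2/d)^\circ\le0.03$.}
Since $G_o\le z$, we have $\Delta_o^\circ\le1/(z+45/z)\le1/(2\sqrt{45})<0.075$. For the second bound it suffices to prove $h\le z/2+0.72$, because Cauchy--Schwarz gives $(z/2+0.72)^2\le0.3z^2+3.15=0.03B_4$.

If $z\le3.4$, then $h-z/2\le z\coth z-1-z/2$. The right side is convex, vanishes at $0$, and is below $0.71$ at $3.4$. If $z\ge3.4$, then $G_e\le z+0.01$. Also $r\ge0.75(z-2.5)$, by \eqref{eq:r} and Cauchy--Schwarz. It thus suffices to have $0.75(z-2.5)A_4/B_5\ge z/2-1.71$. With $y=z-5.5$,
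\begin{align*}
&3(z-2.5)A_4-2(z-3.42)B_5\\
&\qquad=y^2(z^3+10.34z^2+8.49z+161.305)-57.4675\,y+480.7525 ,
\end{align*}
which is at least $161y^2-58|y|+480>0$.

\paragraph{Step 5: lower bounds on $Q_1^\circ$.}
Suppose $z\le5.5$, and put $y=12+x$. By \eqref{eq:r}, $r\ge x/14$, so $63+7r+x\ge45+1.5y$. Moreover
\[
B=(15+x)(63+7r+x)+3x(9+r)\ge(15+1.25x)(63+7r+x),
\]
since $x\le45$. Hence $u/x\le0.8/y$ and $\bar u\ge0.2+9.6/y$. Therefore
\begin{align*}
Q_1^\circ&\ge(45+1.5y)\Bigl(\frac{31}{75}+\frac{3.68}y+\frac{30.72}{y^2}\Bigr)\\
&=24.12+\Bigl(0.4y+\frac{211.68}y\Bigr)+\Bigl(0.22y+\frac{1382.4}{y^2}\Bigr)\ge24.12+18.4+7.6>50,
\end{align*}
by the arithmetic--geometric mean inequality.

Suppose $z\ge5.5$. Then $\bar u\ge3(z-1)/x$, $u\le1$ and $3(1-1/z)^2\ge2$. These give
\[
Q_1^\circ\ge(63+7r+z^2)(1/3+1/z).
\]
By \eqref{eq:r}, $63+7r$ is at least $78.9$, $81.4$ and $86.8$ for $z\ge5.5$, $6$ and $7$ respectively. For a constant $C\le87$, the function $(C+z^2)(1/3+1/z)$ increases on $z\ge5.5$. So $Q_1^\circ$ is at least $56$, $58.7$ and $64.6$ on these three ranges.

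\paragraph{Step 6: the slack for $z\le7$.}
The quantity $\delta_0D^\circ-\Delta_e^\circ$ is affine in $r$ for fixed $x$. It exceeds $0.01$ at $r=0$, and at $r=\bar r$ it equals
\[
T(x)=0.0001188(99.8+1.523x)-(0.98x+0.0523x^2)/B_5 .
\]
We have $T'(x)\le0.000181-(926.1+98.847x+4.5115x^2)/B_5^2$. For $x\le49$, $B_5\le945+154x$, and comparing coefficients shows that $T'<0$. Finally, $T(30.25)>0.0019$, $T(36)>0.0012$ and $T(49)>0.00027$.

\paragraph{Step 7: choice of $\tau$.}
By Step 4, the inequalities \eqref{eq:two} hold if
\[
0.075+0.27\tau^2\le\delta_*Q_1^\circ\qquad\text{and}\qquad 0.06(1-\tau)^2\le\delta_*D^\circ-\Delta_e^\circ .
\]
The table lists upper bounds for the left sides and, from Steps 5 and 6, lower bounds for the right sides. Its last entry holds by the definition of $\delta_*$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$z$ & $\tau$ & $0.075+0.27\tau^2$ & $\delta_*Q_1^\circ$ & $0.06(1-\tau)^2$ & $\delta_*D^\circ-\Delta_e^\circ$\\
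\midrule
$(0,5.5]$ & $0.84$ & $0.2656$ & $0.2673$ & $0.00154$ & $0.00190$\\
$[5.5,6]$ & $0.90$ & $0.2937$ & $0.2993$ & $0.00060$ & $0.00120$\\
$[6,7]$ & $15/16$ & $0.3124$ & $0.3138$ & $0.00024$ & $0.00027$\\
$[7,\infty)$ & $1$ & $0.3450$ & $0.3453$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
This proves the theorem for $m=\infty$.

\subsection{Finitely Many Epochs}

Let $w$ and $W$ be the maximizers for $E$ and $I$. Then $W$ is the orthogonal projection of $w$ in $\|\cdot\|_\eps$, so $\|w-W\|_\eps^2=E-I\le\delta_*E$ and $\|W\|^2\le E$. Let $W_m$ interpolate $W$ linearly between epoch boundaries. Since $W_m'=\Pi W'\in\Pi\cV$, we have $E-I_{\eps,m}(p)\le\|w-W_m\|_\eps^2$.

The identities $L_2''=3$, $L_3''=15L_1$ and $L_4''=35L_2+10$ show that $d^2/d\xi^2$ has squared Hilbert--Schmidt norm $3150$ on even quartics and $525$ on odd ones. Wirtinger's inequality on each epoch then gives
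\[
\|W-W_m\|\le(\pi m)^{-2}\,4\sqrt{3150}\,\|W\|\le22.75\,m^{-2}\sqrt E .
\]
By orthogonality and Poincar\'e's inequality,
\[
\|w'-W_m'\|^2=\|\Pi(w'-W')\|^2+\|w'-\Pi w'\|^2\le\|w'-W'\|^2+(\pi m)^{-2}\|w''\|^2 .
\]
Next, $\|p'\|^2=4\sum(a_1^2+a_2^2/3)\le60\|p\|^2$ and $\widehat w=\widehat p/(1+\eps\omega^2)$. Since $(\omega^2-60)/(1+\eps\omega^2)\le(\omega^2-60)/(1+60\eps)$ for every $\omega$,
\[
\eps\|w''\|^2\le\int\frac{\omega^2|\widehat p|^2}{1+\eps\omega^2}\,d\Omega\le60E+\frac{\|p'\|^2-60\|p\|^2}{1+60\eps}\le60E .
\]
Together with $\delta_*<0.0054$, these estimates give
\[
\|w-W_m\|_\eps^2\le\bigl\{(\sqrt{\delta_*}+22.75\,m^{-2})^2+60(\pi m)^{-2}\bigr\}E\le\delta_mE .
\]
This completes the proof. \qed

\section{Proofs of Lemma \ref{l:cov} and Theorems \ref{t:circle} and \ref{t:line}}

\subsection{Proof of Lemma \ref{l:cov}}

Choose $\Gamma$ so that $\E\{(\bZ-\Gamma\bX)\bX^\top\}=0$. Replace $\bZ$ by $\bZ-\Gamma\bX$ and $\bbeta$ by $\bbeta+\Gamma^\top\boldeta$. Constants lie in $\cS$ and block indicators lie in $\Pi\cV$, so neither the model nor the span of \eqref{eq:moments} changes. After separate linear transformations of $\bX$ and $\bZ$, the coordinates of $(\bX,\bZ)$ are orthonormal. In these coordinates write $\psi=\sum_u\ell_u(\beta_u)+\sum_k\alpha_k\eta_k$.

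Projecting an instrument onto the linear functions of $(\bX,\bZ)$ preserves unbiasedness and does not increase its variance. So in both problems we may take $\phi=\sum_uX_u\phi_u+\sum_kZ_k\chi_k$. In the block problem, $\phi_u\in\Pi\cV$ and $\chi_k$ is blockwise constant. The variance is $\sum_u\Var(\phi_u)+\sum_k\Var(\chi_k)$. Unbiasedness means that $\int\phi_uf=\ell_u(f)$ on $\cS$ and $\int\chi_k=\alpha_k$. Minimizing term by term proves the lemma, with $a=\sum_k\alpha_k^2$. \qed

\subsection{The Lower Bounds}

On the circle, $v^0_\blk=v^0_\full=b$. On the line, both decrease to $b$, as the constant weight $\phi=1/(2n)$ shows. By Lemma \ref{l:cov} it suffices to compare $v_\blk(\ell)$ with $v_\full(\ell)$. On the line we may take $b=0$, since $b$ adds $b\,\ell(1)^2$ to both. We may also assume $\delta_m<1$.

Let $\cH$ be the Cameron--Martin space of the covariance. It consists of those $g$ whose Fourier transform is a function with
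\[
\|g\|_\cH^2=\int_{\omega\ne0}\frac{|\widehat g|^2}{s}\,d\Omega+\frac1b\Bigl(\frac1J\int g\Bigr)^2<\infty ,
\]
the last term being omitted on the line. For compactly supported $\phi\in L^2$ we have $|\int\phi g|\le\Var(\phi)^{1/2}\|g\|_\cH$. The covariance operator $K$ satisfies $\|K\phi\|_\cH^2=\int\phi K\phi=\Var(\phi)$.

A cubic with zero mean on four disjoint intervals vanishes, so $\Pi$ is injective on $\cV$ and the $L^2$ pairing of $\Pi\cV$ with $\cV$ is nondegenerate on each block. Define $Pg\in\cV$ by requiring $g-Pg$ to be orthogonal to $\Pi\cV$ on each block. This is the blockwise least squares fit. The map $P$ is bounded on each block and fixes constants.

\begin{lemma}[Stability of the block fit]\label{l:stable}
If $g\in\cH$ and $f=Pg$ is $C^1$, then $f\in\cH$ and $(1-\delta_m)\|f\|_\cH^2\le\|g\|_\cH^2$.
\end{lemma}

\noindent\textit{Proof.}
By \eqref{eq:cov}, $s$ is a nonzero Stieltjes function of $y=\omega^2$. Its reciprocal is therefore a complete Bernstein function, and has the form $c_0+c_1y+\int_{(0,\infty)}y(y+t)^{-1}\Lambda(dt)$ with $c_0,c_1\ge0$ and a positive measure $\Lambda$ satisfying $\int(1+t)^{-1}\Lambda(dt)<\infty$ \citep[Theorems 6.2 and 7.3]{ssv2012}. Putting $\eps=1/t$, we obtain a finite positive measure $\nu$ on $[0,\infty]$ with
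\begin{equation}\label{eq:mix}
\int_{\omega\ne0}\frac{|\widehat g|^2}s\,d\Omega=\int_{[0,\infty]}(1+\eps)E_\eps(g')\,\nu(d\eps).
\end{equation}
At $0$ and $\infty$ the integrand means the increasing limit of $E_\eps(g')$ and of $\eps E_\eps(g')$ respectively.

Since $s(\omega)\le C(1+\omega^{-2})$, we have $g'\in H^{-1}$. Thus $g=U+R$ with $U',R\in L^2$. On each block, Poincar\'e's inequality and the boundedness of $P$ give $\|g-f\|+\|f'\|\le C(\|U'\|+\|R\|)$. As $f$ is continuous, $g-f$ and $f'$ belong to $L^2$ on the whole domain.

If $W\in H^1$ and $W'\in\Pi\cV$, then $\int(g-f)W'=0$, so $g'$ and $f'$ act in the same way on $W$. By Theorem \ref{t:key},
\[
E_\eps(g')\ge I_{\eps,m}(f')\ge(1-\delta_m)E_\eps(f')\qquad(0<\eps<\infty).
\]
The resulting comparison passes to both endpoints, and we integrate it against $(1+\eps)\nu(d\eps)$. In particular, the right side of \eqref{eq:mix} is finite for $f$, and hence for $g-f$. Since $g-f\in L^2$, it lies in $\cH$, and so does $f$. On the circle, $f$ and $g$ also have the same mean. The lemma follows. \qed

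\medskip
Consider the circle. Let $\phi$ attain $v=v_\blk(\ell)$, and put $g=K\phi$ and $f=Pg$. Optimality gives $\int\chi f=\int\chi g=0$ for every $\chi\in\Pi\cV$ orthogonal to $\cS$. By nondegeneracy, $f\in\cS$. Moreover,
\[
\ell(f)=\int\phi f=\int\phi g=v=\|g\|_\cH^2 .
\]
For any $\phi_0\in L^2$ that is unbiased for $\ell$, Lemma \ref{l:stable} gives
\begin{equation}\label{eq:final}
v^2=\Bigl(\int\phi_0f\Bigr)^2\le\Var(\phi_0)\|f\|_\cH^2\le\frac{v\,\Var(\phi_0)}{1-\delta_m}.
\end{equation}
Hence $v_\full(\ell)\ge(1-\delta_m)v_\blk(\ell)$. The inequality $v_\full\le v_\blk$ holds by definition.

Now consider the line, with $\ell$ local. Let $\phi_n$ be the minimizer for the window $[-n,n]$, with variance $v_n$, and put $g_n=K\phi_n$. The affine sets of unbiased weights increase with $n$, so both variances decrease. Also $\|g_n-g_{n'}\|_\cH^2=v_n-v_{n'}$ for $n<n'$. Thus $g_n\to g$ in $\cH$, with $\|g\|_\cH^2=v:=\lim v_n$. As above, $Pg_n$ is $C^1$ on $(-n,n)$ and $\ell(Pg_n)=v_n$. Convergence in $\cH$ implies that $Pg_n\to Pg$ on every block. So $f=Pg$ is $C^1$ on $\R$ and $\ell(f)=v$. Now \eqref{eq:final} applies to every unbiased $\phi_0$ in every window. This proves the inequality in Theorem \ref{t:line}.

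\subsection{Sharpness}

Let $m=\infty$. For a spline $f$, put $\mathcal I(f)=\sup_{\phi\in\cV}(\int\phi f)^2/\Var(\phi)$. On the line, $f$ and all weights are taken to have compact support, and variances mean their limits in $n$. For the functional $\ell(\beta)=\int\phi_0\beta$ we have $v_\full(\ell)\le\Var(\phi_0)$ and $v_\blk(\ell)\ge\ell(f)^2/\mathcal I(f)$. Optimizing over $\phi_0\in L^2$ gives
\begin{equation}\label{eq:witness}
\inf_\ell\frac{v_\full(\ell)}{v_\blk(\ell)}\le\frac{\mathcal I(f)}{\|f\|_\cH^2}\le\frac{\|g\|_\cH^2}{\|f\|_\cH^2}\qquad\text{whenever }Pg=f .
\end{equation}
This argument applies to any partition, any spline subspace of $\cV$ and any positive bounded $s$.

Choose $\eps$ with $\delta(z)=\delta_*$, and take $s=\eps+(\kappa^2+\omega^2)^{-1}$, which is AR(1) plus measurement error. As $\kappa\to0$, dominated convergence gives $\|g\|_\cH^2\to E_\eps(g')$ for $g\in L^2$, provided on the circle that $g$ has mean zero.

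On the circle with one block, write $E_0=E_\eps(f_0')$ and $I_0=I_{\eps,\infty}(f_0')=(1-\delta_*)E_0$, with maximizers $w$ and $W$. The optimality equation for $W$ is $\int(W\chi+\eps W'\chi')=\int f_0'\chi$ for all continuous quartics $\chi$. Taking $\chi=1$ shows that $W$ has mean zero. Let $U$ be its periodic antiderivative with mean zero, and put $g_0=U-\eps W'$. The optimality equation becomes $\int(g_0-f_0)\chi'=0$. Both functions have mean zero, so $Pg_0=f_0$.

Extend all these functions periodically. By \eqref{eq:EI}, any $g\in L^2$ and $V\in H^1$ satisfy
\begin{equation}\label{eq:primal}
E_\eps(g')\le\|V'\|^2+\|g-V\|^2/\eps .
\end{equation}
On the circle with $J$ blocks, taking $V=U$ gives $E_\eps(g_0')\le JI_0$, while $E_\eps(f_0')=JE_0$. Letting $\kappa\to0$ in \eqref{eq:witness} proves sharpness in Theorem \ref{t:circle}.

On the line, let $f_k$ equal $f_0$ on $[0,k]$, vanish outside $[-1,k+1]$, and be the cubic Hermite interpolant on the two remaining blocks. Let $g_k$ equal $g_0$ on $[0,k]$ and $f_k$ elsewhere, so that $Pg_k=f_k$. Cut off $U$ and $w$ linearly over the same two blocks. Then \eqref{eq:primal} gives $E_\eps(g_k')\le kI_0+O(1)$, and \eqref{eq:EI} gives $E_\eps(f_k')\ge kE_0-O(1)$. Letting $\kappa\to0$ and then $k\to\infty$ in \eqref{eq:witness} proves sharpness in Theorem \ref{t:line}. \qed

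\section{Proofs of Theorems \ref{t:working} and \ref{t:need}}

\subsection{Proof of Theorem \ref{t:working}}

(a) Here $1/s$ is proportional to $\kappa^2+\omega^2$. For $f\in\cS$, the function $K^{-1}f$ is a multiple of $\kappa^2f-f''$ plus a constant. Since $f$ is $C^1$, the distribution $f''$ has no mass at the edges, so $K^{-1}f\in\cV$. Every GLS weight has the form $K^{-1}f$ with $f\in\cS$, and is therefore admissible in \eqref{eq:v}.

(b) Here $\|\cdot\|_\cH=\|\cdot\|_\eps$ with $z=15$. The GLS score of one block in the direction of a cubic $f$ is represented in $\cH$ by the extension of $f$ to the circle with least norm. Let $\mathcal M$ be the span of these extensions over all blocks, and let $g$ be the projection of the constant $1$ onto $\mathcal M$. For $\ell(\beta)=\int\beta=\langle1,\beta\rangle_\cH$, we have $v_\full(\ell)=J$. By Cauchy--Schwarz, an unbiased estimator represented in $\mathcal M$ has variance at least $J^2/\|g\|_\cH^2$. The efficiency is thus at most $\|g\|_\cH^2/J=1-\|1-g\|_\cH^2/J$.

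By rotation and reflection symmetry, $g$ is the sum of the $J$ translates of the extension of one even quadratic $f$. Outside its block, this extension is $f(1)\cosh\{z(\xi-J)\}/\cosh\{z(J-1)\}$ for $1\le\xi\le2J-1$. Put $t_1=\tanh z$ and $t_2=\tanh\{z(J-1)\}$. On a given block, the other translates add up to a multiple of $\cosh z\xi$, which is determined by its integral. This gives
\[
g=f+f(1)\,\frac{t_2}{t_1}\,\frac{\cosh z\xi}{\cosh z}.
\]
Let $y=1-f(1)$. By \eqref{eq:leg} with $k=2$, $\langle1-f,1-f\rangle\ge y^2(x+15)/(6x+15)=16y^2/91$. Hence
\[
\frac{\|1-g\|_\cH^2}J\ge\min_y\Bigl\{\frac{16}{91}y^2-\frac{2t_2}{15}y(1-y)+\frac{t_2^2}{15t_1}(1-y)^2\Bigr\}.
\]
At $t_1=t_2=1$ the minimum is $149/7695>0.0193$. Both $t_1$ and $t_2$ are within $10^{-12}$ of $1$, so the minimum exceeds $0.019$. \qed

\subsection{Proof of Theorem \ref{t:need}}

Each part uses \eqref{eq:witness}.

(a) Take $f=3\xi^2-1$ on every block and $s=(\kappa^2+\omega^2)^{-1}$, and let $\kappa\to0$. Since $f$ has mean zero, $\|f\|_\cH^2\to\|f'\|^2$. In $\mathcal I(f)$ we may take $\phi=-W'$, with $W$ a continuous piecewise quartic of mean zero. So $\mathcal I(f)$ tends to the squared norm of the $L^2$ projection of $f'$ onto the continuous piecewise quartics. By symmetry this projection is $1$-periodic and odd in $\xi$, hence a multiple of $\xi-\xi^3$. The squared cosine of the angle between $\xi$ and $\xi-\xi^3$ is $(2/15)^2/\{(1/3)(8/105)\}=7/10$.

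(b) Divide a circle of length $2$ into blocks of lengths $1-\alpha,\alpha,1-\alpha,\alpha$. Let $f$ be $0$ on one long block, $1$ on the other, and the cubic Hermite interpolant on the short blocks. Take $s=\eps+(1+\omega^2)^{-1}$ and $b=s(0)/2$, so that $1/s\le\min(1+\omega^2,1/\eps)$.

Let $g_1$ equal $f+(1/2-f)L_4(\xi)$ on the long blocks, with $\xi$ rescaled to $[-1,1]$, and $1/2$ on the short blocks. Let $g_2$ equal $f-1/2$ on the short blocks and $0$ elsewhere. Then $P(g_1+g_2)=f$. As $\alpha\to0$, $g_1$ stays bounded in $H^1$ and $\|g_2\|\to0$. So $\limsup\|g_1+g_2\|_\cH$ is bounded independently of $\eps$. Meanwhile $\|f\|_\cH$ tends to the norm of a square wave. That norm tends to infinity as $\eps\to0$, because a square wave is not in $H^1$.

(c) Let $s=1$ except at $\omega=\pm2\pi$, where $s=\alpha$, and let $\alpha\to0$. Since $\widehat{f_0}(2\pi)\ne0$, we have $\|f_0\|_\cH\to\infty$. No nonzero piecewise cubic is a sinusoid, so the limiting variance is positive definite on the finite-dimensional space $\cV$. Hence $\mathcal I(f_0)$ stays bounded. \qed

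\end{document}
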